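# Stochastic convex programming: relatively complete recourse without strict feasibility, and least two-stage multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets proved that a strictly feasible two-stage convex program with a weak form of relatively complete recourse has summable optimal multipliers. We study their model, with essentially bounded decisions and constraint data, for any finite number of stages and without strict feasibility. Relatively complete recourse is shown to exclude a duality gap, provided that the dual problem is feasible and the constraints of each single scenario exclude a gap. The last proviso holds for linear or analytic convex constraints with random coefficients over polyhedral sets. If single scenarios always admit multipliers and the optimal value is finite, the recourse condition also gives dual attainment after an arbitrarily small change of the probability measure. For two stages, a dual problem with a finite attained maximum has a solution whose second-stage norm is pointwise least wherever it exceeds a certain constant.

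## 1. Introduction

We consider the model of Rockafellar and Wets [1], with $N$ stages in place of two. Let $(S,\Sigma,\sigma)$ be a complete probability space. Let $\Sigma_1\subset\dots\subset\Sigma_N=\Sigma$ be $\sigma$-fields containing the null sets, with $\Sigma_1$ trivial, and write $E_t$ for conditional expectation given $\Sigma_t$. The decision $x_t$ is taken in a nonempty closed convex set $C_t\subset R^{n_t}$. Put $x^t=(x_1,\dots,x_t)\in R^{d_t}$ and $C^t=C_1\times\dots\times C_t$.

For $i=0,\dots,m_t$, let $f_{ti}(s,x^t)$ be finite and convex in $x^t$ and $\Sigma_t$-measurable in $s$. For fixed $x^t$ it is assumed summable if $i=0$ and bounded if $i\ge1$. By convexity, the same is then true of the supremum of $|f_{ti}(s,\cdot)|$ over any ball. Write $f_t=(f_{t1},\dots,f_{tm_t})$.

Let $X_0$ consist of the policies $x$ with $x_t\in L^\infty(\Sigma_t)$ and $x_t\in C_t$ almost surely (a.s.). Let $Y_0$ consist of the $y=(y_1,\dots,y_N)$ with $y_t\in L^1(\Sigma_t;R_+^{m_t})$. The problem is

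$$\mathbf P\qquad\text{minimize } J(x)=E\sum_t f_{t0}(s,x^t)\ \text{ over } x\in X_0\text{ with } f_t(s,x^t)\le0\text{ a.s. for all }t.$$

Its *basic dual* is

$$\mathbf D\qquad\text{maximize } g(y)=\inf_{x\in X_0}E\sum_t\big[f_{t0}(s,x^t)+y_t\cdot f_t(s,x^t)\big]\ \text{ over }y\in Y_0.$$

Always $\inf\mathbf P\ge\sup\mathbf D$. An element $y\in Y_0$ is *feasible* for $\mathbf D$ if $g(y)>-\infty$. The problem $\mathbf P$ is *strictly feasible* if there are $\tilde x\in X_0$ and a constant $\varepsilon>0$ with $f_{ti}(s,\tilde x^t)\le-\varepsilon$ a.s. for all $t$ and all $i\ge1$.

For $N=2$, let $K_1$ be the set of $x_1\in C_1$ with $f_1(x_1)\le0$. Let $K_2$ be the set of $x_1$ for which some bounded measurable $x_2:S\to C_2$ gives $f_2(s,x_1,x_2(s))\le0$ a.s. The larger set $K_2^\circ$ is obtained by asking only that each $f_{2i}(s,x_1,x_2(s))$ be, for every $\varepsilon>0$, at most $\varepsilon$ outside finitely many atoms. The main theorem of [1] states that

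$$N=2,\quad \mathbf P\text{ strictly feasible},\quad \operatorname{ri}K_1\subset K_2^\circ\quad\Longrightarrow\quad\inf\mathbf P=\max\mathbf D.\tag{1.1}$$

Strict feasibility excludes balance equations, and it excludes inequalities whose slack degenerates on rare events. Our first aim is to do without it. Our second is to strengthen the conclusion of (1.1).

Define the sets of feasible histories

$$F_t(s)=\{x^t\in C^t\mid f_r(s,x^r)\le0\text{ for }r\le t\},\qquad F_0(s)=R^0.$$

Let $\mathcal X_t$ be the set of bounded adapted $(x_1,\dots,x_t)$ lying a.s. in $F_t(s)$. *Relatively complete recourse* is the condition

**(R)** $\mathcal X_1\neq\emptyset$, and for $t<N$ every element of $\mathcal X_t$ extends to an element of $\mathcal X_{t+1}$.

To cover (1.1) in full we allow an alternative. Let $K_2^a$ be defined like $K_2$, except that the inequalities may fail on finitely many atoms.

**(R′)** $N=2$, $\ \emptyset\ne\operatorname{ri}K_1\subset K_2^a$, and $K_1\cap K_2$ has the same affine hull as $K_1$.

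The hypotheses of (1.1) imply (R′); see §5.

Strict feasibility is replaced by a deterministic property of single scenarios. Call stage $t$ *regular* if the following holds for almost every $s$. Whenever $h$ is a finite convex function on $R^{d_t}$ with $h\ge0$ on $F_t(s)$, and $\varepsilon>0$, there is $y\in R_+^{m_t}$ with

$$h+y\cdot f_t(s,\cdot)\ge-\varepsilon\quad\text{on }F_{t-1}(s)\times C_t.\tag{1.2}$$

Call the stage *exact* if $\varepsilon=0$ is allowed. No uniformity or summability in $s$ is required. For instance, by the Kuhn–Tucker theorem, stage $t$ is exact if almost every $F_t(s)$ contains a point at which the inequalities of that stage are strict.

**THEOREM 1.** *Assume* (R) *or* (R′), *and let $\inf\mathbf P$ be finite.*

(a) *If every stage is regular and $y^0$ is feasible for $\mathbf D$, then*
$$\inf\mathbf P=\sup\mathbf D=\sup\{g(y)\mid y\in Y_0,\ y-y^0\text{ bounded}\}.\tag{1.3}$$

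(b) *If every stage is exact, then for each $\varepsilon>0$ there is a probability density $\rho$, with $0<\rho\le1+\varepsilon$, such that the problems $\mathbf P'$ and $\mathbf D'$ formed with the measure $\rho\sigma$ satisfy*
$$\inf\mathbf P=\inf\mathbf P'=\max\mathbf D'.$$
*Moreover $\mathbf P$ and $\mathbf P'$ have the same optimal solutions.*

(c) *If $\mathbf P$ is strictly feasible, then $\inf\mathbf P=\max\mathbf D$.*

When $\inf\mathbf P=-\infty$ we have $g\equiv-\infty$, so (c) contains (1.1). Part (a) and Proposition 1 of §5 give the following.

**COROLLARY 1A.** *Assume* (R) *or* (R′). *Let the sets $C_t$ be polyhedral, and let the convex functions $f_{ti}(s,\cdot)$, $i\ge1$, be real-analytic, for example affine or quadratic. Then either $\mathbf D$ is infeasible or $\inf\mathbf P=\sup\mathbf D$.*

The second theorem needs neither a recourse condition nor regularity. It applies in particular under the hypotheses of (1.1), when the optimal value is finite.

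**THEOREM 2.** *Let $N=2$, and suppose that $\mathbf D$ attains a finite maximum. Fix any norm on $R^{m_2}$. Then there are a solution $y^*$ of $\mathbf D$ and a constant $\kappa$ such that every solution $y$ of $\mathbf D$ satisfies*
$$|y_2^*(s)|\le\max\{\kappa,\,|y_2(s)|\}\quad\text{a.s.}\tag{1.4}$$

The closest earlier results follow two lines. The first combines a recourse condition with strict feasibility, or another interiority condition, and produces dual solutions. It runs from [1] through the multistage theory of Rockafellar and Wets [4], [5] to the Banach space theory of Geiersbach and Wollner [6] and the work of Pennanen and Perkkiö [7], [8]. The paper [8] admits equality constraints and unbounded policies. Part (c) belongs to this line and is included only so that Theorem 1 contains (1.1).

The second line dispenses with recourse conditions and produces primal solutions. It assumes bounded sets [2] or, in the work of Pennanen and Perkkiö [9], [10], that the adapted recession directions form a linear space. Part (a) is independent of both lines: it applies to programs in which neither optimum is attained (Example 1).

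Several ideas in the proofs are borrowed. The affine functions of §2 are a conditionally summable form of the prices of nonanticipativity in [4], [7]. The backward reweighting in §3 is modeled on constructions of martingale measures with bounded densities [11], [12], and especially on Prokaj and Ruf [13]. Truncating a function while preserving finitely many integrals, as in §4, is familiar from moment problems [14]. The deterministic prototype of Corollary 1A is Rockafellar's theorem on faithfully convex programs [15].

## 2. Recourse and affine minorants

Affine functions are identified with their coefficient vectors. A $\Sigma_{t+1}$-measurable $Z$ is *conditionally summable* if $E_t|Z|<\infty$ a.s. An inequality "on $F_t$" is meant to hold, for almost every $s$, at all points of $F_t(s)$. We use two standard facts.

*Separation* [16, Thm. 31.1]. Let $h$ be proper convex, let $G$ be convex with $\operatorname{ri}G\cap\operatorname{ri}\operatorname{dom}h\ne\emptyset$, and let $h\ge0$ on $G$. Then some affine $\ell\le h$ is nonnegative on $G$.

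*Selection* [17, Ch. III]. Over a complete probability space, a multifunction into a Polish space with measurable graph has a measurable domain. On that domain it has a sequence of measurable selections that is dense in each of its values.

Evaluating at selections of $F_t$ shows that, for a conditionally summable affine function $b$,

$$b\ge0\text{ on }F_t\quad\Longrightarrow\quad E_tb\ge0\text{ on }F_t.\tag{2.1}$$

**THEOREM 3.** *Assume* (R) *or* (R′), *and let $\inf\mathbf P$ be finite. Put $b_1=\inf\mathbf P$ and $b_{N+1}=0$. There are $\Sigma_t$-measurable, conditionally summable affine functions $b_t(s,x^{t-1})$, $2\le t\le N$, such that*

$$f_{t0}+E_tb_{t+1}\ge b_t\quad\text{on }F_t,\qquad t=1,\dots,N.\tag{2.2}$$

The proof needs two lemmas.

**LEMMA 1.** *Let $(\Omega,\mu)$ be a probability space, $U\subset R^d$ a relatively open convex set, and $h$ a finite convex function on $R^d$. Let $w:\Omega\times U\to(-\infty,+\infty]$ be measurable in $\omega$ and convex in $z$. Assume that*

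1. *$w(\cdot,z)$ is summable for all $z$ in a nonempty relatively open subset $U_0$ of $U$;*
2. *for each $z\in U$, $w(\cdot,z)$ is summable outside finitely many atoms;*
3. *$h+\int w\,d\mu\ge0$ on $U$.*

*Then there is a summable affine function $b$ with $b(\omega,\cdot)\le w(\omega,\cdot)$ on $U$ a.s., and $h+\int b\,d\mu\ge0$ on $U$.*

*Proof.* We may suppose $U$ open. Fix a full-dimensional simplex $\Delta\subset U_0$. Take polytopes $U_k\supset\Delta$, $k\ge1$, with $U_k\subset\operatorname{int}U_{k+1}$ and union $U$. Almost surely $w(\omega,\cdot)$ is finite on $\Delta$. Its closure $\bar w(\omega,\cdot)$ is therefore determined by the values of $w$ at rational points, and is a.s. a fixed function on each atom.

Fix $k$. Apply assumption 2 at the vertices of $U_{k+1}$. This gives a finite union $T$ of atoms such that $\int_{\Omega\setminus T}w\,d\mu$ is finite on $U_{k+1}$. The function

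$$\Phi=h+\int_{\Omega\setminus T}w\,d\mu+\int_T\bar w\,d\mu$$

is convex and lower semicontinuous on $U_k$. It is nonnegative there. Indeed, if $\Phi(z)<\infty$, then $\Phi=h+\int w\,d\mu\ge0$ on the open segment from $z$ to an interior point of $\Delta$, and convexity gives $\Phi(z)\ge0$.

Let $z_k$ minimize $\Phi$ on $U_k$. The sum rule [16, Thm. 23.8] applies, because all the domains contain $\Delta$. Also, subdifferentiation commutes with integration at a point near which the integral is finite [18]. We obtain a summable $p(\omega)\in\partial\bar w(\omega,z_k)$ such that

$$b_k(\omega,z)=\bar w(\omega,z_k)+p(\omega)\cdot(z-z_k)$$

satisfies $b_k\le w$ on $U$ and $h+\int b_k\,d\mu\ge\Phi(z_k)\ge0$ on $U_k$.

At each vertex $v$ of $\Delta$,

$$\int|w(v)-b_k(v)|\,d\mu\le\int w(v)\,d\mu+h(v).$$

Thus $(b_k)$ is bounded in $L^1$. By Komlós' theorem [19], the arithmetic means of a subsequence converge a.s. to a summable $b$, and $b\le w$.

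Fix $z\in U$. Outside finitely many atoms the means are bounded above at $z$ by the summable function $w(z)$. On those atoms their integrals converge. Fatou's lemma gives $h(z)+\int b(z)\,d\mu\ge0$. ∎

**LEMMA 2.** *Under* (R), *each $\mathcal X_t$ contains a sequence $(z_j)$ such that $\{z_j(s)\}$ is a.s. dense in $F_t(s)$.*

*Proof.* This is clear for $t=1$. Suppose it holds for $t$. For each $j$, take a dense sequence of $\Sigma_{t+1}$-measurable selections of the fiber $\{u\mid(z_j(s),u)\in F_{t+1}(s)\}$. By (R) the fiber has a bounded selection. Substitute it for each of the others wherever their norm exceeds $k$, for $k=1,2,\dots$. This yields countably many elements of $\mathcal X_{t+1}$ whose values are dense in all these fibers.

The projection of $F_{t+1}(s)$ is dense in $F_t(s)$. Projection is therefore an open map of $\operatorname{aff}F_{t+1}(s)$ onto $\operatorname{aff}F_t(s)$. Hence every nonempty relatively open subset of $\operatorname{ri}F_{t+1}(s)$ meets the fiber over some $z_j(s)$. ∎

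*Proof of Theorem 3 under* (R′). Put $U=\operatorname{ri}K_1$, $U_0=\operatorname{ri}(K_1\cap K_2)$ and

$$w(s,z)=\inf\{f_{20}(s,z,u)\mid(z,u)\in F_2(s)\}.$$

For $z\in K_1\cap K_2$, truncation of selections as above shows that $Ew(z)$ is the infimum of the expected second-stage cost over bounded feasible recourses. So $w(z)$ is summable and

$$f_{10}(z)+Ew(z)\ge\inf\mathbf P.\tag{2.3}$$

Almost surely $w(s,\cdot)$ is finite at the vertices and the barycenter of a simplex in $U_0$ of maximal dimension, so it is a proper convex function. Given $z\in U$, a point of $U_0$ is a strict convex combination of $z$ and a point of $U_0$. Hence $w(z)$ has a summable minorant.

Since $z\in K_2^a$, the function $w(z)$ is summable outside finitely many atoms. If $z\notin K_2$, then $w(z)=+\infty$ on one of these atoms. Thus (2.3) holds throughout $U$.

Lemma 1, with $h=f_{10}-\inf\mathbf P$, now yields $b_2$. The two inequalities pass from $U$ to $K_1$ by convexity along segments ending in $U_0$.

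*Proof under* (R). We construct the $b_t$ successively, maintaining the property

$$E_t\sum_{r\ge t}f_{r0}(x^r)\ge b_t(x^{t-1})\quad\text{a.s., for every }x\in\mathcal X_N.\tag{2.4}$$

It holds for $t=1$. Assume it for some $t<N$. For $z\in\mathcal X_t$ let

$$W(z)=\operatorname{ess\,inf}\Big\{E_{t+1}\sum_{r>t}f_{r0}(x^r)\ \Big|\ x\in\mathcal X_N,\ x^t=z\Big\}.$$

Continuations can be spliced along sets of $\Sigma_{t+1}$, so this infimum is the limit of a decreasing sequence from the family. With $h_s=f_{t0}(s,\cdot)-b_t(s,\cdot)$, monotone convergence and (2.4) give

$$E_t|W(z)|<\infty,\qquad h_s(z(s))+E_tW(z)\ge0.\tag{2.5}$$

*Step 1: pointwise convexity.* Call a sequence of pairs $(z_j,\omega_j)\in R^{d_t}\times R$ *convex* if $\omega_j\le\sum\lambda_k\omega_k$ whenever $z_j=\sum\lambda_kz_k$ is a finite convex combination. This is a Borel property, since its failure for given indices defines a $\sigma$-compact set in the coordinates involved.

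For any sequence $z_j\in\mathcal X_t$, the pairs $(z_j(s),W(z_j)(s))$ are a.s. convex. Otherwise selection gives finitely many indices, a nonnull set $A\in\Sigma_{t+1}$ and $\Sigma_{t+1}$-measurable weights with

$$z_j=\sum\lambda_kz_k,\qquad W(z_j)>\sum\lambda_kW(z_k)\qquad\text{on }A.$$

Take any continuations of the $z_k$. Continue $z_j$ by their $\lambda$-combination on $A$, and by a fixed feasible continuation off $A$. The result belongs to $\mathcal X_N$. Convexity of the costs and passage to the decreasing limits give $W(z_j)\le\sum\lambda_kW(z_k)$ on $A$, a contradiction.

For a convex sequence whose $z_j$ form a dense subset of a closed convex set $F$, put

$$w(\omega,z)=\inf\Big\{\sum\lambda_k\omega_k\ \Big|\ z=\sum\lambda_kz_k\text{ is a finite convex combination}\Big\}.$$

This function is convex on $\operatorname{conv}\{z_j\}\supset\operatorname{ri}F$ and equals $\omega_j$ at $z_j$. It is finite, because some $z_j$ lies in $\operatorname{ri}F$. It is upper semicontinuous, hence measurable, in $\omega$. Continuity on $\operatorname{ri}F$ and convexity along segments give:

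(2.6) An affine function that lies below $w(\omega,\cdot)$ on a dense subset of $\operatorname{ri}F$ lies below it on all of $\operatorname{conv}\{z_j\}$.

*Step 2: a minorant for each $s$.* Take the sequence $(z_j)$ of Lemma 2. Let $\mu_s$ be a regular conditional law, given $\Sigma_t$, of $\omega(s)=(W(z_j)(s))_j\in R^{\mathbb N}$.

For almost every $s$, the coordinates $\omega_j$ are $\mu_s$-summable, and $(z_j(s),\omega_j)$ is convex for $\mu_s$-almost every $\omega$. For $z\in U=\operatorname{ri}F_t(s)$, the function $w(\cdot,z)$ has a summable majorant by its definition. It has a summable minorant because a point $z_j(s)\in U$ is a strict convex combination of $z$ and a point of $U$. By (2.5) and continuity, $h_s+\int w\,d\mu_s\ge0$ on $U$.

Apply Lemma 1 and (2.6), and take the joint law of $\omega$ and the resulting affine function $\beta$. We obtain a probability measure $\pi$ on $R^{\mathbb N}\times R^{d_t+1}$ with first marginal $\mu_s$ such that, for all $j$,

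$$\int|\beta|\,d\pi<\infty,\qquad\beta(z_j(s))\le\omega_j\ \ \pi\text{-a.s.},\qquad h_s(z_j(s))+\int\beta(z_j(s))\,d\pi\ge0.$$

*Step 3: measurable choice.* These requirements are jointly measurable in $(s,\pi)$, and the probability measures on a Polish space form a Polish space. So there is a $\Sigma_t$-measurable choice $\pi_s$.

Let $B(s,\omega)$ be the conditional expectation of $\beta$ given $\Sigma_t\otimes\mathcal B(R^{\mathbb N})$ under $\sigma(ds)\pi_s(d\omega,d\beta)$. Put $b_{t+1}(s)=B(s,\omega(s))$. On this product $\sigma$-field the pair $(s,\omega(s))$ has law $\sigma(ds)\mu_s(d\omega)$. Therefore $b_{t+1}$ is conditionally summable, and

$$E_tb_{t+1}=\int\beta\,d\pi_s,\qquad b_{t+1}(z_j)\le W(z_j)\ \text{ a.s.}$$

Inequality (2.2) at stage $t$ follows by density. For any other $z\in\mathcal X_t$, adjoin $z$ to the sequence and apply Step 1 and (2.6). This gives $b_{t+1}(z)\le W(z)$, which is (2.4) for $t+1$.

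Finally, (2.4) for $t=N$ and Lemma 2 give (2.2) for $t=N$. ∎

## 3. Equality of the optimal values

We next convert the functions $b_t$ into multipliers. Regularity provides measurable multipliers, and a reweighting controls their size.

**LEMMA 3.** *Let $\mathbf P$ be feasible, let stage $t$ be regular, and let $\varepsilon>0$; if the stage is exact, $\varepsilon=0$ is allowed. Let $a(s,x^t)$ and $b(s,x^{t-1})$ be $\Sigma_t$-measurable affine functions with $f_{t0}+a\ge b$ on $F_t$. Then there are a $\Sigma_t$-measurable $y\ge0$ and a $\Sigma_t$-measurable affine $c(s,x^{t-1})$ with*

$$f_{t0}+y\cdot f_t+a\ge c\ \text{ on }R^{d_{t-1}}\times C_t,\qquad c\ge b-\varepsilon\ \text{ on }F_{t-1}.$$

*Proof.* Fix $s$. By (1.2) there is $y\ge0$ for which the convex function

$$q(z)=\inf_{u\in C_t}(f_{t0}+y\cdot f_t+a)(z,u)$$

is at least $b-\varepsilon$ on $F_{t-1}(s)$. As $q<+\infty$ everywhere, $q$ is finite everywhere. Separation applied to $q-b+\varepsilon$ gives $c$. Both inequalities can be tested along countable dense families of measurable selections, so $(y,c)$ can be selected measurably. ∎

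**LEMMA 4.** *Let $Z$ be a conditionally summable $\Sigma_{t+1}$-measurable vector. Let $V\ge0$ and $\eta\in[0,1]$ be finite and $\Sigma_{t+1}$-measurable, and let $0<\delta<1$. Then there are a $\Sigma_t$-measurable positive integer $k$ and a $\Sigma_{t+1}$-measurable $\zeta$ such that*

$$E_t(\zeta Z)=E_tZ,\qquad|\zeta-1|\le\delta\text{ on }\{V\le k\},\qquad\zeta=\eta\text{ on }\{V>k\}.$$

*Proof.* Put

$$M_j=E_t\Big[1_{\{V\le j\}}\frac{ZZ^{\mathsf T}}{1+|Z|}\Big],\qquad v_j=E_t\big[1_{\{V>j\}}(1-\eta)Z\big].$$

Then $v_j\to0$, and the positive semidefinite matrices $M_j$ increase to a finite limit $M$. If $\Pi$ is the orthogonal projection on $\ker M$, then $E_t[|\Pi Z|^2/(1+|Z|)]=0$. So $Z$, and with it each $v_j$, lies in the range of $M$.

For almost every $s$ and all large $j$, the matrix $M_j$ is invertible on that range, and the inverses converge. Let $\xi_j=M_j^+v_j$, where $M_j^+$ is the pseudoinverse. Let $k$ be the first $j$ with $M_j\xi_j=v_j$ and $|\xi_j|\le\delta$. Set $\zeta=1+\xi_k\cdot Z/(1+|Z|)$ on $\{V\le k\}$ and $\zeta=\eta$ elsewhere. Then $E_t[(\zeta-1)Z]=M_k\xi_k-v_k=0$. ∎

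A *certificate from stage $t$* is an adapted sequence $(y_r,c_r)_{r=t}^N$, with $y_r\ge0$ and $c_r$ affine in $x^{r-1}$, such that $c_r$ is conditionally summable for $r>t$ and

$$f_{r0}+y_r\cdot f_r+E_rc_{r+1}\ge c_r\quad\text{on }C^r,\qquad c_{N+1}=0.\tag{3.1}$$

Such certificates are preserved by convex combinations with $\Sigma_t$-measurable weights. For a certificate from stage 1, evaluate (3.1) along a policy and take conditional expectations backward. This shows that

$$y\in Y_0\quad\Longrightarrow\quad g(y)\ge c_1.\tag{3.2}$$

*Proof of Theorem 1.* Let $(b_t)$ be given by Theorem 3.

(a) The program with costs $f_{t0}+y_t^0\cdot f_t$ and no inequality constraints satisfies (R), and its value $g(y^0)$ is finite. Theorem 3 applied to it gives a certificate $(y_t^0,b_t^0)$ from stage 1 with $b_1^0=g(y^0)$.

For $0<\lambda<1$ put $b_t^\lambda=\lambda b_t+(1-\lambda)b_t^0$. Since $y_t^0\cdot f_t\le0$ on $F_t$,

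$$f_{t0}+E_tb_{t+1}^\lambda\ge b_t^\lambda\quad\text{on }F_t.\tag{3.3}$$

We prove the following claim by backward induction.

*For all $\lambda\in(0,1)$ and $\varepsilon>0$ there are a certificate from stage $t$ and a finite $\Sigma_t$-measurable $k_t$ such that*

$$|y_r-y_r^0|\le k_t\ \text{ for all }r\ge t,\qquad c_t\ge b_t^\lambda-\varepsilon\ \text{ on }F_{t-1}.\tag{3.4}$$

For $t=N$ this follows from (3.3) and Lemma 3. Let $t<N$. Choose $\lambda'\in(\lambda,1)$ and $\delta\in(0,1)$ with $\lambda(1+\delta)\le\lambda'$. Take a certificate $(y_r',c_r')$ from stage $t+1$ that satisfies the claim for $\lambda'$ and $\varepsilon/2$, with bound $k_{t+1}$. Apply Lemma 4 with

$$Z=b_{t+1}-b_{t+1}^0,\qquad V=k_{t+1}+|c_{t+1}'|,\qquad\eta=0.$$

Then $\theta=\zeta\lambda/\lambda'$ lies in $[0,1]$, and

$$(y_r,c_r)=\theta\,(y_r',c_r')+(1-\theta)(y_r^0,b_r^0),\qquad r>t,$$

is a certificate from stage $t+1$. Because $\theta=0$ on $\{V>k\}$, we have $|y_r-y_r^0|\le k$ for $r>t$ and $|c_{t+1}|\le k+|b_{t+1}^0|$. In particular $c_{t+1}$ is conditionally summable. Moreover

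$$c_{t+1}\ge b_{t+1}^0+\lambda\zeta Z-\varepsilon/2\quad\text{on }F_t.$$

By (2.1) and Lemma 4, $E_tc_{t+1}\ge E_tb_{t+1}^\lambda-\varepsilon/2$ on $F_t$. With (3.3) this gives

$$f_{t0}+E_tc_{t+1}\ge b_t^\lambda-\varepsilon/2\quad\text{on }F_t.$$

Lemma 3, with tolerance $\varepsilon/2$, supplies $(y_t,c_t)$. Then (3.4) holds with $k_t=k+|y_t-y_t^0|$, and the claim is proved.

For $t=1$ the bound $k_1$ is a constant. So $y\in Y_0$, the difference $y-y^0$ is bounded, and by (3.2)

$$g(y)\ge\lambda\inf\mathbf P+(1-\lambda)g(y^0)-\varepsilon.$$

Letting $\lambda\to1$ and $\varepsilon\to0$ proves (1.3).

(b) We construct $(y_t,c_t)$ backward, with $c_t\ge b_t$ on $F_{t-1}$. For $t=N$ use Lemma 3, and put $k_N=0$. For $t<N$ apply Lemma 4 with

$$Z=(1,b_{t+1}),\qquad V=k_{t+1}+|y_{t+1}|+|c_{t+1}|,\qquad\eta=1/(1+V).$$

Call the resulting weight $\zeta_{t+1}$, and put $k_t=2k$. Then

$$0<\zeta_{t+1}\le1+\delta,\qquad E_t\zeta_{t+1}=1,\qquad\zeta_{t+1}V\le k_t.$$

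By (2.1), the affine function $a=E_t(\zeta_{t+1}c_{t+1})$ satisfies $a\ge E_tb_{t+1}$ on $F_t$. Lemma 3, with tolerance $0$, supplies $(y_t,c_t)$.

Let $\rho=\zeta_2\cdots\zeta_N$. This is a probability density, and $\rho\le1+\varepsilon$ if $\delta$ is small. Conditional expectations under $\rho\sigma$ satisfy $E_t'H=E_t(\zeta_{t+1}H)$ for $\Sigma_{t+1}$-measurable $H$. So $(y_t,c_t)$ is a certificate for the new measure. Also $\zeta_2\cdots\zeta_t|y_t|\le k_1$ for $t\ge2$, so $y$ is summable for it. By (3.2), the value of $y$ in $\mathbf D'$ is at least $\inf\mathbf P$.

For a feasible policy $x$, let $\Delta(x)\ge0$ be the sum over $t$ of the slacks in (2.2) along $x$. Since $E_t'b_{t+1}=E_tb_{t+1}$, backward conditioning under each measure gives

$$J(x)-\inf\mathbf P=E\Delta(x),\qquad J'(x)-\inf\mathbf P=E[\rho\Delta(x)].$$

As $\rho$ is positive and bounded, $\mathbf P$ and $\mathbf P'$ have the same value and the same solutions. Hence $y$ solves $\mathbf D'$.

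(c) Let $\tilde x$ be feasible with margin $\varepsilon$. Every stage is exact. We construct $(y_t,c_t)$ backward by Lemma 3, with $a=E_tc_{t+1}$, $b=b_t$ and tolerance $0$. The induction hypothesis is that $c_{t+1}\ge b_{t+1}$ on $F_t$, and that $E_t|c_{t+1}|$ and $E_t|y_r|$, $r>t$, are finite.

Once $(y_t,c_t)$ is chosen, the inequalities of Lemma 3 give, for every bounded $\Sigma_t$-measurable $z$,

$$c_t(z)\le E_t\sum_{r\ge t}(f_{r0}+y_r\cdot f_r)(z,\tilde x_t,\dots,\tilde x_r).\tag{3.5}$$

Take $z=\tilde x^{t-1}$ and use $c_t(\tilde x^{t-1})\ge b_t(\tilde x^{t-1})$. This yields

$$\varepsilon\,E_t\sum_{r\ge t}\sum_iy_{ri}\le E_t\sum_{r\ge t}f_{r0}(\tilde x^r)-b_t(\tilde x^{t-1}).\tag{3.6}$$

If $t>1$, it follows that $E_{t-1}|y_r|<\infty$ for $r\ge t$. Now use (3.5) at $\tilde x^{t-1}$ and at its translates by plus or minus a coordinate vector. Together with the lower bound at $\tilde x^{t-1}$, this shows that $E_{t-1}|c_t|<\infty$. So the induction continues.

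For $t=1$, (3.6) gives $y\in Y_0$, and (3.2) gives $g(y)\ge\inf\mathbf P$. ∎

## 4. Least multipliers

With two stages, the scenarios are linked in $\mathbf D$ only through finitely many integrals. A change of the multiplier on a small set can therefore be offset on the remaining set.

*Proof of Theorem 2.* Let $d=\max\mathbf D$. Call $(y_1,y_2,b)$ an *optimal triple* if $y\in Y_0$, $b(s,x_1)$ is a summable affine function, and

$$f_{20}+y_2\cdot f_2\ge b\quad\text{on }R^{n_1}\times C_2\text{, a.s.},\tag{4.1}$$

$$f_{10}+y_1\cdot f_1+Eb\ge d\quad\text{on }C_1.\tag{4.2}$$

In an optimal triple, $y$ solves $\mathbf D$. Conversely, let $y$ solve $\mathbf D$. Apply Theorem 3 and Lemma 3 to the program with costs $f_{t0}+y_t\cdot f_t$ and no inequalities, whose stages are trivially exact. This gives $b$ satisfying (4.1) and (4.2). It has a summable majorant at every point and a summable minorant at a point of $C_1$, so it is summable. Thus every solution belongs to an optimal triple.

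Let $\Lambda$ be the linear span of the affine functions $E[1_A(b-b')]$, where $A\in\Sigma$ and $b,b'$ come from optimal triples. For any two such triples, $b(s)-b'(s)\in\Lambda$ a.s. Choose triples $(y^j,b^j)$, $(y'^j,b'^j)$ and sets $A_j$ so that

$$e_j=E[1_{A_j}(b^j-b'^j)],\qquad j=1,\dots,k,$$

is a basis of $\Lambda$. Let $(\bar y,\bar b)$ be the mean of these $2k$ triples and one more optimal triple. For $|\tau_j|\le1/(2k+1)$ put

$$(y_2^\tau,b^\tau)=(\bar y_2,\bar b)+\sum_j\tau_j1_{A_j}\,(y_2^j-y_2'^j,\ b^j-b'^j).$$

At each $s$ this is a convex combination of the $2k+1$ chosen pairs. So $y_2^\tau\ge0$, and (4.1) holds.

The space $\Lambda$ contains no nonzero constant function. Otherwise some small $\tau$ would make $Eb^\tau-E\bar b$ a positive constant, and then $g(\bar y_1,y_2^\tau)>d$. Consequently there is $\alpha$ with $|e(0)|\le\alpha|\nabla e|$ for all $e\in\Lambda$, where $|\nabla e|$ is the Euclidean norm of the gradient.

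Let $M(s)$ be the set of pairs $(v,\beta)$, with $v\in R_+^{m_2}$ and $\beta$ affine, such that

$$f_{20}(s,\cdot)+v\cdot f_2(s,\cdot)\ge\beta\ \text{ on }R^{n_1}\times C_2,\qquad\beta-\bar b(s)\in\Lambda.$$

This multifunction has closed values and a measurable graph. It a.s. contains $(y_2(s),b(s))$ for each optimal triple.

Fix a point of $C_2$ and let $x_1$ range over the ball of radius $\alpha+1$. There are a summable $\gamma$ and a constant $\gamma_0$ such that, on $M(s)$,

$$\beta(0)+(\alpha+1)|\nabla\beta|\le\gamma(s)+\gamma_0|v|.$$

On the other hand, $\beta-\bar b(s)\in\Lambda$ gives

$$\beta(0)\ge\bar b(s,0)-\alpha|\nabla\beta|-\alpha|\nabla\bar b(s)|.$$

These inequalities bound first $|\nabla\beta|$ and then $|\beta(0)|$. Thus $|\beta|\le\gamma'(s)+\gamma_0'|v|$ on $M(s)$, with $\gamma'$ summable and $\gamma_0'$ constant. It follows that $|v|$ attains its minimum on $M(s)$. Let $(\hat y,\hat b)$ be a measurable minimizer. It is summable, since $|\hat y|\le|\bar y_2|$. Also $|\hat y|\le|y_2|$ a.s. for every solution $y$ of $\mathbf D$.

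Let $B_\kappa$ be the set on which all $2k+1$ chosen second-stage multipliers have norm at most $\kappa$. Consider the linear system

$$\sum_j\tau_jE[1_{A_j\cap B_\kappa}(b^j-b'^j)]=E[1_{S\setminus B_\kappa}(\bar b-\hat b)].\tag{4.3}$$

All its vectors lie in $\Lambda$. As $\kappa\to\infty$, those on the left tend to the basis $(e_j)$, and the right side tends to $0$. So for large $\kappa$ there is a solution with $|\tau_j|\le1/(2k+1)$.

Define $(y_2^*,b^*)$ to be $(y_2^\tau,b^\tau)$ on $B_\kappa$ and $(\hat y,\hat b)$ elsewhere, and put $y_1^*=\bar y_1$. By (4.3), $Eb^*=E\bar b$, so this is an optimal triple. We have $|y_2^*|\le\kappa$ on $B_\kappa$ and $y_2^*=\hat y$ off it. This proves (1.4). ∎

**COROLLARY 2A.** *In Theorem 2, the one function $y_2^*$ belongs to every space $L^p$, $1\le p\le\infty$, and every Orlicz space that contains the second component of some solution of $\mathbf D$.*

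*Proof.* These spaces are solid and contain the constants. ∎

Although $\mathbf D$ may have many solutions, the large values of $y_2^*$ are actual marginal prices.

**COROLLARY 2B.** *Assume the hypotheses of* (1.1), *with $\inf\mathbf P$ finite, and use the norm $|v|=\sum_i|v_i|$. Let $\theta\ge0$ be bounded and measurable, and let it vanish where $|y_2^*|\le\kappa$. Let $\varphi(\tau)$ be the optimal value when the second-stage inequalities are relaxed to $f_{2i}\le\tau\theta(s)$. Then*
$$\varphi'(0+)=-E(\theta|y_2^*|).$$

*Proof.* The optimal value is a convex function of the right-hand sides in $R^{m_1}\times L^\infty$. By strict feasibility it is continuous at $0$, so its directional derivatives are maxima over its subgradients. The negatives of these subgradients are the solutions $(y_1,y_2,y^\circ)$ of the extended dual problem of [3], in which $y^\circ$ is nonnegative and singular. Hence $-\varphi'(0+)$ is the minimum of

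$$E(\theta|y_2|)+\sum_iy_i^\circ(\theta)$$

over those solutions. By [1, Thm. 3], each such $y_2$ is the second component of a solution of $\mathbf D$. By (1.4), the minimum is attained at $(y^*,0)$. ∎

## 5. Analysis of the hypotheses

**PROPOSITION 1.** *Assume* (R) *or* (R′), *and let $C_t$ be polyhedral. Stage $t$ is exact if the functions $f_{ti}(s,\cdot)$, $i\ge1$, are affine. It is regular if they are real-analytic.*

*Proof.* Almost surely $F_t(s)$ contains a point lying over $\operatorname{ri}F_{t-1}(s)$. Under (R) this follows from Lemma 2. Under (R′) it follows from $\operatorname{ri}(K_1\cap K_2)\subset\operatorname{ri}K_1$. Fix such an $s$, and let $h$ be finite, convex and nonnegative on $F_t(s)$. Put

$$H=F_{t-1}(s)\times R^{n_t},\qquad G=\{x^t\in\operatorname{aff}F_{t-1}(s)\times C_t\mid f_t(s,x^t)\le0\}.$$

The set $\operatorname{ri}H$ is open in $\operatorname{aff}H\supset G$ and meets $G$, so it meets $\operatorname{ri}G$. Separation, applied to the restriction of $h$ to $H$, gives an affine $\ell$ with $\ell\le h$ on $H$ and $\ell\ge0$ on $G$.

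Describe $G$ by inequalities $\phi_i\le0$: those of $f_t(s,\cdot)$, and finitely many affine ones defining $\operatorname{aff}F_{t-1}(s)\times C_t$. The latter hold on $F_{t-1}(s)\times C_t$. So it suffices to find $y\ge0$ with

$$\ell+\sum_iy_i\phi_i\ge-\varepsilon\quad\text{everywhere}.\tag{5.1}$$

In the affine case, linear programming duality gives this with $\varepsilon=0$. The analytic case is an instance of [15]; we include a short proof by induction on the dimension.

If some point of $G$ satisfies all the nonaffine inequalities strictly, use [16, Thm. 28.2]. Otherwise [16, Thm. 21.2] gives a nonnegative combination $\phi$ of the $\phi_i$ that is nonnegative everywhere and is not affine. Its zero set $A$ contains $G$. This set is convex, and by analyticity it is a proper affine subspace.

By induction there is $y'\ge0$ with $\ell+\sum y_i'\phi_i\ge-\varepsilon/2$ on $A$. By separation, this function is bounded below everywhere by $-\varepsilon/2-\beta\operatorname{dist}(\cdot,A)$, for some constant $\beta$.

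The convex function $\phi$ is invariant under translations parallel to $A$ and is positive off $A$. Hence, for each $r>0$, it dominates a positive multiple of $\operatorname{dist}(\cdot,A)$ wherever that distance is at least $r$. Adding a large multiple of $\phi$ gives (5.1). ∎

**PROPOSITION 2.** *The hypotheses of* (1.1) *imply* (R′).

*Proof.* Let $\tilde x$ be feasible with margin $\varepsilon$. The functions $f_{2i}(s,\cdot)$, $i\ge1$, are Lipschitz on bounded sets, uniformly in $s$. So $K_2$ is a neighborhood of $\tilde x_1\in K_1$, and $K_1\cap K_2$ has the same affine hull as $K_1$.

Any $z\in\operatorname{ri}K_1$ can be written $(1-\lambda)z'+\lambda\tilde x_1$ with $z'\in\operatorname{ri}K_1$ and $0<\lambda<1$. Since $z'\in K_2^\circ$, some bounded $x_2':S\to C_2$ gives $f_{2i}(s,z',x_2')\le\lambda\varepsilon$ for all $i\ge1$, outside finitely many atoms. Outside those atoms, $(1-\lambda)x_2'+\lambda\tilde x_2$ is a feasible recourse for $z$. ∎

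The following examples show the scope of the two theorems.

*Example 1: equal values, with neither attained.* Let $S=(0,1]$ with Lebesgue measure, $C_1=[0,\infty)$ and $C_2=[-1,\infty)$. Minimize $Ex_2$ subject to

$$-sx_2\le0,\qquad1-sx_1-x_2\le0.$$

Condition (R) holds, with $x_2\equiv1$. The least cost for given $x_1$ is $E(1-sx_1)^+>0$. So $\inf\mathbf P=0$ is not attained, even by unbounded policies.

Dual feasibility forces $y_{22}=0$ and $y_{21}\le1/s$, and then $g(y)=-E(1-sy_{21})$. Thus $\sup\mathbf D=0$, as Corollary 1A asserts. It is not attained, because $1/s$ is not summable.

If $C_2$ is enlarged to $R$, the primal value is unchanged and $\mathbf D$ becomes infeasible. So dual feasibility cannot be omitted from Theorem 1(a).

*Example 2: the recourse condition is needed.* This is a gap of the kind known in semi-infinite programming [20]. Let $S=\{1,2,\dots\}$ with $\sigma\{k\}=2^{-k}$. Let $C_2=\{0\}$, and let $x_1=(u,v)$ range over $C_1=[0,\infty)\times[-1,\infty)$. Minimize $v$ subject to the second-stage inequality

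$$-(v+u/k)/k\le0.$$

Both stages are exact, and $\inf\mathbf P=0$. Letting $u\to\infty$ shows that only $y=0$ is feasible for $\mathbf D$, so $\sup\mathbf D=-1$.

Here $K_2^\circ=R^2$. Thus, without strict feasibility, (R′) cannot be replaced by $\operatorname{ri}K_1\subset K_2^\circ$.

*Example 3: regularity is needed.* In Duffin's classical deterministic example, one minimizes $e^{-v}$ over $R^2$ subject to $\sqrt{u^2+v^2}-u\le0$. Then $\inf\mathbf P=1$ and $g\equiv0$.

*Example 4: the least multiplier may be no better than summable.* Let $a\ge1$ be any summable function, and let $C_1=C_2=[0,1]$. Minimize $(Ea)x_1-Ex_2$ subject to $x_2/a(s)-x_1\le0$. The hypotheses of (1.1) hold, all the data are bounded, and

$$g(y)=\min\{0,Ea-Ey_2\}+E\min\{0,y_2/a-1\}.$$

The only solution of $\mathbf D$ is $y_2=a$.

*Example 5: Theorem 2 fails for three stages.* At stage 2 a uniform $s\in(0,1]$ is observed, and at stage 3 an independent fair coin. Let $C_1=\{0\}$, $C_2=R$ and $C_3=[0,\infty)$. Minimize $E(-x_2+2s^{-1/2}x_3)$ subject to $s^{1/2}x_2-x_3\le0$. This program is strictly feasible and satisfies (R). The solutions of $\mathbf D$ are described by

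$$0\le y_3\le2s^{-1/2},\qquad E_2y_3=s^{-1/2}.$$

One solution vanishes on heads and another on tails. A solution satisfying the analogue of (1.4) would therefore be bounded, and none is.

## 6. Conclusion

Theorem 1 separates the roles of the two hypotheses in (1.1). For regular stages and a feasible dual problem, the recourse condition by itself makes the optimal values equal. Strict feasibility serves to ensure that the dual problem is feasible and that its optimum is attained for the given measure.

In particular, consider a multistage linear program with bounded random constraint coefficients, summable costs and relatively complete recourse. As in finite-dimensional linear programming, it has no duality gap once its dual is feasible. This holds with equations among the constraints, with random recourse matrices, and with unbounded feasible sets.

For two stages, Theorem 2 shows that a dual problem with a finite attained maximum has one solution that is as integrable as any other. Under the hypotheses of (1.1), its large values give the marginal gain from relaxing the constraints.

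The recourse condition is sufficient but not necessary for equality of the values, as the bounded case [2] shows. We have not characterized all the constraint systems for which that equality holds.
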